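# EXACT NOISE THRESHOLDS FOR ONE-COMPONENT LEAST SQUARES UNDER A UNIMODALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how much noise a one-component bilinear model tolerates when it is fitted by least squares with one profile constrained to be non-negative and unimodal, the mode being free. The data are an $I\times J$ matrix $X=\lambda ab^T+E$ with unit profiles and independent standard normal errors. We let $J\to\infty$ and $I/\log J\to\infty$. The outcome is governed by $\theta=\lambda^2/\sqrt{I\log J}$.

For a broad peak, with entries $O(J^{-1/2})$, the global least squares estimate is asymptotically correlated with $b$ if and only if $\theta>\varphi^{-3/4}\approx0.697$, where $\varphi$ is the golden ratio. We give the limiting correlation in closed form and show that the whole error lies in one spike. For a narrow interior peak, of width $J^{o(1)}$, the correlation instead jumps from 0 to about 0.954 at $\theta\approx3.351$.

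By more elementary arguments we also show that one non-negative unimodal mode removes the computational barrier of the one-component Gaussian PARAFAC model. For $n\times n\times n$ arrays, signal strength $(1+\varepsilon)\sqrt n$ suffices for positive correlation in polynomial time.

KEY WORDS: unimodal least squares; curve resolution; phase transition; spiking; PARAFAC; Gaussian comparison

## 1. INTRODUCTION

A chromatographic or flow injection experiment on a single analyte gives data of the form

$$X=\lambda ab^T+E. \tag{1}$$

Here $a\in\mathbb R^I$ is a spectrum or a vector of concentrations, $b\in\mathbb R^J$ is a time profile, and $E$ is noise. The time profile is usually known to be non-negative and to have one peak. The position and shape of the peak are unknown.

Bro and Sidiropoulos [1] showed how to impose this knowledge in a least squares sense. Their aim was a constraint strong enough to resolve difficult data without prescribing a peak shape. They simulated model (1) and made two observations. The unimodal fit survives noise levels at which the unconstrained and non-negative fits are lost. At very high noise it develops a spike.

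Their algorithm settles how to carry out each regression step. It leaves open what the constraint achieves. At what noise level does the fit break down, how accurate is it before that, and how large is the spike?

We answer these three questions asymptotically for broad peaks, and the first two for narrow peaks. The search over mode locations, which costs almost nothing in the algorithm of [1], turns out to determine the thresholds.

### 1.1. Organization

The next subsection reviews earlier work. Section 2 defines the problem, Section 3 states the results, and Section 4 evaluates the formulas. The proofs are collected in the Appendix.

The norm $\|\cdot\|$ is Euclidean, and $\Pi_{\mathcal C}$ is the projection on a closed convex cone $\mathcal C$. By the correlation of two unit vectors we mean their inner product. We write $L=\log J$ and $\varphi=(1+\sqrt5)/2$, so that $\varphi^3=2+\sqrt5$. Random quantities converge in probability.

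### 1.2. Background

Suppose that $I/J$ tends to a positive constant. The unconstrained estimate of $b$ is then informative only when $\lambda^4>IJ$ [2, 3]. Montanari and Richard [4] found the exact behaviour under non-negativity, where the worst-case threshold becomes $\lambda^4=IJ/2$. Deshpande, Montanari and Richard [5] related the risk under a convex cone constraint to the statistical dimension of the cone. Yi and Neykov [6] obtained error bounds for projected power iteration, with the monotone cone as a leading example.

The unimodal vectors form a union of $J$ convex cones, each of statistical dimension about $\log J$. For ordinary regression on this set, risk bounds are known up to constants or logarithmic factors [7–9]. Chen and Mitra [10] gave error bounds for a unimodal matrix factorization arising in source localization. To our knowledge, no exact threshold or limiting correlation has been obtained for (1) under unimodality.

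The convex theory does not supply one. The number of cones is exponential in their dimension, so the least squares fit selects a cone on which the noise is highly atypical. The cones are also strongly dependent.

For one-component $n\times n\times n$ arrays, estimation is possible when $\lambda$ is of order $\sqrt n$. Known polynomial-time methods for unconstrained profiles need order $n^{3/4}$. A smaller exponent would contradict the hypergraphic planted clique conjecture [11, 12].

Several ingredients of our proof are borrowed.

- Pairing a Gaussian comparison with an iterative lower bound follows [4]. The comparison is a form of the one used in [13].
- Sequential Gaussian conditioning follows Bolthausen [14].
- Building a solution from small orthogonal steps is inspired by Subag [15] and Montanari [16].
- The multiscale second moment argument is of the kind developed by Kistler [17].

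What we add is a version of the sequential construction that is sharp for rare events, and a way to transfer it to the union of all modes.

## 2. DEFINING THE PROBLEM

Let $\mathcal U_m$ be the set of non-negative vectors $v\in\mathbb R^J$ with $v_1\le\dots\le v_m\ge\dots\ge v_J$. Let $\mathcal U=\bigcup_m\mathcal U_m$.

**Problem 1**

Given $X$, minimize $\|X-uv^T\|_F^2$ over $u\in\mathbb R^I$ and $v\in\mathcal U$.

We may take $\|v\|=1$. The best $u$ is then $Xv$, and the loss is $\|X\|_F^2-\|Xv\|^2$. Problem 1 therefore amounts to maximizing

$$H(v)=\frac{\|Xv\|^2-I}{\sqrt{IL}}$$

over unit vectors $v\in\mathcal U$. Let $\hat b$ be any global maximizer.

In model (1), $a$ is any unit vector, $b\in\mathcal U$ is a unit vector, and the entries of $E$ are independent standard normal. We assume

$$J\to\infty,\qquad I/L\to\infty,\qquad \lambda^2/\sqrt{IL}\to\theta\in[0,\infty). \tag{2}$$

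There is no upper restriction on $I$. We consider two kinds of peak.

- The profile $b$ is **broad** if $\max_jb_j=O(J^{-1/2})$. This covers a fixed bounded peak sampled more and more finely.
- It is **narrow** if it vanishes outside an interval of $J^{o(1)}$ points in the middle third of $\{1,\dots,J\}$. This covers a fixed peak in a longer and longer run.

## 3. NOISE THRESHOLDS

**Theorem 1**

Assume model (1) and conditions (2).

(a) *Broad peak.* If $b$ is broad, then $\langle\hat b,b\rangle\to q_*$. For $\theta\le\varphi^{-3/4}$ the limit is $q_*=0$. For $\theta>\varphi^{-3/4}$ it is the positive number given by

$$q_*^2=\frac{1+4z-z^2}{(z-1)^2},\qquad\text{where } z\in(3,\varphi^3)\text{ solves}\quad \theta=\frac{z^{1/4}(5-z)}{\sqrt{2z-6}}. \tag{3}$$

Moreover, there is an interval $\Delta$ of $o(J)$ points containing a mode of $\hat b$ such that

$$\sum_{j\notin\Delta}(\hat b_j-q_*b_j)^2\to0,\qquad \sum_{j\in\Delta}\hat b_j^2\to1-q_*^2. \tag{4}$$

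For $\theta\le\varphi^{-3/4}$, and in particular for pure noise, $H(\hat b)\to2\varphi^{5/4}$.

(b) *Narrow peak.* If $b$ is narrow, put $\theta_2=\varphi^{5/4}+\sqrt{\varphi^{5/2}-1}$. Then $\langle\hat b,b\rangle\to0$ for $\theta<\theta_2$, and $\langle\hat b,b\rangle\to\sqrt{1-\theta^{-2}}$ for $\theta>\theta_2$.

(c) *Known mode.* Suppose that $b$ is broad with a mode $m$ in the middle third, and that $\mathcal U$ is replaced by $\mathcal U_m$ in Problem 1. Then the correlation tends to 0 for $\theta\le1$ and to $\sqrt{1-\theta^{-2}}$ for $\theta>1$.

*Proof*

See Appendix.

Unimodality thus replaces the scale $\lambda^4\asymp IJ$ by $\lambda^4\asymp I\log J$. Within each class, the limits do not depend on the shape of the peak.

Part (c) concerns a convex cone and is included for comparison. For a broad peak, *searching for the mode gives a lower threshold than knowing it*. At $\theta=1$ the known-mode fit is uninformative, while (3) gives $z=4$ and $q_*=1/3$. For large $\theta$ the order is reversed, since $1-q_*^2\sim3\sqrt3/\theta^2$ against $1/\theta^2$.

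### 3.1. The spike

By (4), the fit of a broad peak is a shrunken copy of the true profile plus a spike. The spike has vanishing relative width, but it carries the fraction $1-q_*^2$ of the squared norm. Above the threshold, deleting $\Delta$ and renormalizing gives a consistent estimate.

The thresholds describe least squares under unimodality, and are not limits for all estimators. Suppose that a valid bound $v_j\le B/\sqrt J$ is added to Problem 1, with $B$ fixed. Then the correlation tends to one for every $\theta>0$, as shown after the proof of Theorem 1. This supports the suggestion in [1] that a further constraint be used at high noise.

### 3.2. Three-way data

Consider the $I\times J\times K$ PARAFAC model

$$\underline X=\underline M+\underline E,\qquad \underline M=\sum_{f=1}^F\lambda_f\,a_f\otimes d_f\otimes c_f,$$

with $\lambda_f\ge0$, unit profiles, $K\ge2$ and independent standard normal errors. Each $c_f$ is non-negative and unimodal. For $v\in\mathbb R^K$ let $X_v=\sum_kv_kX_k$ be the corresponding combination of the $I\times J$ slices.

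**Theorem 2**

(a) Let $F=1$ and $I\to\infty$. Suppose that $I/J$ has a finite positive limit, that $\log K=o(I)$, and that $\lambda^4/(IJ)$ has a finite limit greater than one. For each small $\varepsilon>0$ there is an explicit list of at most $K^{C(\varepsilon)}$ unit vectors with the following property.

Let $\hat c$ maximize the largest singular value of $X_v$ over the list, and let $\hat a,\hat d$ be the corresponding singular vectors. With probability tending to one, $|\langle\hat c,c\rangle|\ge1-\varepsilon$ and $|\langle\hat a,a\rangle\langle\hat d,d\rangle|$ exceeds a positive constant.

(b) Let $F$ be arbitrary, let $K$ be a power of two, and put $\tau=\sqrt I+\sqrt J+2\sqrt{\log K}$. Apply the Haar transform in the third mode, soft-threshold the singular values of each slice at $\tau$, and transform back. With probability at least $1-1/K$, the result satisfies

$$\|\underline{\hat M}-\underline M\|_F^2\le60\,\tau\sqrt{1+\log K}\,\sum_f\lambda_f .$$

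*Proof*

See Appendix.

The threshold in (a) is that of the matrix problem in which $c$ is known. For Gaussian random $a$ and $d$, no estimator has positive correlation below it [18]. That side information helps in tensor estimation was noted in [11]. Here unimodality alone supplies it.

Part (b) needs no condition on overlap or collinearity. Take $I=J=K=n$, non-negative profiles and equal strengths $\lambda$, so that $\|\underline M\|_F^2\ge F\lambda^2$. The relative squared error is then $O(\sqrt{n\log n}/\lambda)$ for any number of components.

## 4. EXAMPLES

Table 1 evaluates Theorem 1. The entries are limits, not simulation results. Since the large parameter is $\log J$, they should not be read as numerical predictions for small data sets.

*Table 1. Limiting correlation between estimated and true profile*

| $\theta$ | Broad, mode free | Broad, mode known | Narrow, mode free |
|---|---|---|---|
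| 0.69 | 0 | 0 | 0 |
| 1.00 | 0.33 | 0 | 0 |
| 2.05 | 0.66 | 0.87 | 0 |
| 3.81 | 0.86 | 0.96 | 0.96 |
| 8.15 | 0.96 | 0.99 | 0.99 |

The proof explains the difference between the first and last columns of correlations. The top of a broad peak offers $J^{1-o(1)}$ positions, which is enough to hold a noise spike as good as the best one anywhere. The fit can therefore mix signal and spike gradually. A narrow peak offers only $J^{o(1)}$ positions, so the fit must choose between the true peak and a spike elsewhere.

## 5. CONCLUSIONS

For the one-component Gaussian model with $I\gg\log J$, we have found the exact breakdown point and accuracy of unimodal least squares for broad and for narrow peaks. For broad peaks we have also found the size of the spike.

The results concern the global optimum. We do not claim that alternating least squares reaches it. Peaks of width $J^\alpha$ with $0<\alpha<1$, and exact thresholds for several components, remain open.

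## APPENDIX

### Standard facts and conventions

Below, $g$ and $h$ denote standard normal vectors. Besides Gaussian concentration and Slepian's inequality [19], we use four facts.

**(F1)** Let $\mathcal M_n=\{x_1\ge\dots\ge x_n\ge0\}$. For $t<1$ and $z=1/(1-t)$,

$$\mathbb E\,e^{t\|\Pi_{\mathcal M_n}g\|^2/2}=\prod_{j=1}^n\Big(1+\frac{\sqrt z-1}{2j}\Big)\asymp n^{(\sqrt z-1)/2}.$$

Indeed, the projection is the positive part of the slope of the concave majorant of the partial sums of $g$. The Poisson description of its faces [20, Theorem 7] shows that the left side has generating function $(1-u)^{-(1+\sqrt z)/2}$ in $n$. In particular, $\mathbb E\|\Pi_{\mathcal M_n}g\|^2=\sum_{j\le n}1/(2j)$.

**(F2)** Define the width $\omega(S)=\mathbb E\sup_{x\in S}|\langle g,x\rangle|$. A standard normal matrix $G$ with $I$ rows satisfies [21, Theorem 9.1.1]

$$\mathbb E\sup_{x\in S}\big|\|Gx\|-\sqrt I\|x\|\big|\le C\omega(S).$$

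**(F3)** Suppose that a law has density $e^{-V}$, with $V-\kappa\|\cdot\|^2/2$ convex and $\kappa>0$. Then $\operatorname{Var}f\le\kappa^{-1}\mathbb E\|\nabla f\|^2$ [22].

**(F4)** Let $f_1,\dots,f_j\ge0$ be functions of $j\ge2$ independent variables, where $f_i$ does not depend on the $i$th variable. Then $\mathbb E\prod_if_i^{1/(j-1)}\le\prod_i(\mathbb Ef_i)^{1/(j-1)}$ [23].

Call a sequence of deterministic sets *moderate* if its radius is $O(1)$ and its width is $O(\sqrt L)$. Call it *negligible* if its radius is $o(1)$ and its width is $o(\sqrt L)$.

Both properties are preserved by sums of boundedly many sets. They are also preserved by unions of at most $J$ sets with uniform bounds, because such a union adds at most $\sqrt{2L}$ times the radius to the largest width. A linear map of norm $o(1)$ takes a moderate set to a negligible one. By (F1), the unit vectors of $\mathcal U$ form a moderate set.

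For $q\in[0,1]$ we always write $s=\sqrt{1-q^2}$. For $z\ge1$ put $t=1-1/z$ and $r=z^{3/4}$, and define

$$\operatorname{val}(z)=r\Big(1-\frac{s^2t}{2}\Big),$$

$$\operatorname{cost}(z)=\frac{tr^2}{2}-(\sqrt z-1)-\frac{s^2t^2r^2}{4}=1+\frac{2z(z-3)-s^2(z-1)^2}{4\sqrt z}.$$

We shall see that the noise on one cone reaches the level $\operatorname{val}(z)$ with probability about $J^{-\operatorname{cost}(z)}$. There are $J$ cones, so the relevant cost is one.

The function $2z(z-3)/(z-1)^2$ has derivative $2(z+3)/(z-1)^3$, and increases from 0 to 1 on $[3,\varphi^3]$. Let $z_q$ be the point where it equals $s^2$. Then $\operatorname{cost}(z_q)=1$, and $\operatorname{cost}(z)<1$ for $1\le z<z_q$. Put

$$y(q)=\operatorname{val}(z_q)=\frac{2z_q^{3/4}}{z_q-1}.$$

### Separating signal and noise

**Lemma 1**

On an enlarged probability space there are independent standard normal $g_0\in\mathbb R^J$ and $G\in\mathbb R^{I\times J}$ with the following property. Put

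$$\Phi_q(x)=\frac{q\langle g_0,x\rangle+s(\|Gx\|-\sqrt I)}{\sqrt L}.$$

Consider unit vectors $v\in\mathcal U$ of the form $v=qb+sx+d$. Suppose that $x$ ranges over a moderate set of unit vectors, that $d$ ranges over a negligible set, and that $\langle v,b\rangle-q\to0$ uniformly. Then, uniformly,

$$H(v)=\theta q^2+2s\,\Phi_q(x)+o_P(1). \tag{5}$$

*Proof*

Write $v=q'b+v'$ with $v'\perp b$. Then $Xv=q'Xb+Ev'$, and

$$\|Xb\|^2=I+(\theta+o_P(1))\sqrt{IL}.$$

The restriction of $E$ to $b^\perp$ is independent of $Xb$. Rotate $\mathbb R^I$ so that $Xb$ points along the first axis. Complete the rows of this restriction by independent normal components along $b$. Let $g_0$ be the first row, and let $G$ consist of the other rows and one new independent row.

Exchanging one row changes $\|Ev'\|^2$ by $O_P(L)=o_P(\sqrt{IL})$, uniformly in $v$. With $W=(G^TG-I\,\mathrm{Id})/\sqrt{IL}$ we obtain

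$$H(v)=\theta q'^2+2q'\langle g_0,v'\rangle/\sqrt L+v'^TWv'+o_P(1).$$

By (F2) and polarization, the bilinear form $W$ is uniformly $O_P(1)$ on pairs from moderate sets. By rescaling, it is $o_P(1)$ when one of the sets is negligible. The corresponding statements hold for the linear form $g_0/\sqrt L$.

Since $v'-sx$ ranges over a negligible set, we may replace $v'$ by $sx$. Finally, (F2) gives $x^TWx=2(\|Gx\|-\sqrt I)/\sqrt L+o_P(1)$ uniformly. ■

On a moderate set, $\Phi_q$ is linear in $(q,s)$ with coefficients that are uniformly $O_P(1)$. An upper bound that is continuous in $q$ and holds in probability for each $q$ therefore holds uniformly in $q$.

### Upper bounds

**Lemma 2**

Let $S$ be a set of unit vectors, $\psi$ a bounded function on $S$, and $\xi$ an independent standard normal variable. Then

$$\sup_{x\in S}\big(\sqrt L\,\Phi_q(x)+\psi(x)\big)+s\xi$$

is stochastically smaller than

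$$\sup_{x\in S}\big(\langle g,x\rangle+\psi(x)\big)+s(\|h\|-\sqrt I),$$

where $g$ and $h\in\mathbb R^I$ are independent.

*Proof*

For unit $u\in\mathbb R^I$, compare the processes $q\langle g_0,x\rangle+s(u^TGx+\xi)$ and $\langle g,x\rangle+s\langle h,u\rangle$. Their variances agree. The first covariance exceeds the second by $s^2(1-\langle x,x'\rangle)(1-\langle u,u'\rangle)\ge0$. Apply Slepian's inequality. ■

Divide $\{1,\dots,J\}$ into $N=\lceil\sqrt L\rceil$ nearly equal intervals. Let $\Delta_m$ be the union of those that come within $JL^{-1/8}$ of $m$, so that $|\Delta_m|=o(J)$.

Let $\mathcal C_m$ be the cone of vectors satisfying three conditions:

- they are non-negative and non-decreasing on $\Delta_m\cap[1,m]$;
- they are non-negative and non-increasing on $\Delta_m\cap[m+1,J]$;
- they are constant on each interval outside $\Delta_m$.

Write $x_{\rm out}$ for the part of $x$ outside $\Delta_m$. The unit vectors of $\bigcup_m\mathcal C_m$ form a moderate set.

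**Lemma 3**

Uniformly over $q$, $m$ and unit $x\in\mathcal C_m$,

$$\Phi_q(x)\le y(q)-\|x_{\rm out}\|^2/10+o_P(1).$$

*Proof*

Fix $q$, take $z=z_q$, and put $\beta=tr$. Let $N_{\rm in}$ and $N_{\rm out}$ be the norms of $\Pi_{\mathcal C_m}g$ inside and outside $\Delta_m$. They are independent.

We have $t<0.77$ and $r>2.2$, so $\beta(1/t-1/0.9)/2\ge1/10$. Two applications of the inequality $AB\le\kappa A^2/2+B^2/(2\kappa)$ give, for unit $x\in\mathcal C_m$,

$$\beta\sqrt L\,\langle g,x\rangle+\frac{\beta L\|x_{\rm out}\|^2}{10}\le\frac{tN_{\rm in}^2}{2}+\frac{0.9N_{\rm out}^2}{2}+\frac{\beta^2L}{2t}.$$

The variable $N_{\rm out}^2$ is chi-squared with $o(L)$ degrees of freedom. By (F1), the exponential of the right side has mean at most $\exp\{L(\sqrt z-1+tr^2/2+o(1))\}$.

Since $\|h\|-\sqrt I\le(\|h\|^2-I)/(2\sqrt I)$ and $L=o(I)$,

$$\mathbb E\,e^{s\beta\sqrt L(\|h\|-\sqrt I)}\le e^{L(s^2\beta^2/4+o(1))}.$$

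Also $\mathbb Ee^{s\beta\sqrt L\xi}=e^{Ls^2\beta^2/2}$. Let $Y_m$ be the supremum of $\Phi_q(x)+\|x_{\rm out}\|^2/10$ over unit $x\in\mathcal C_m$. Lemma 2 yields

$$L^{-1}\log\mathbb Ee^{\beta LY_m}\le\sqrt z-1+\frac{tr^2}{2}-\frac{s^2\beta^2}{4}+o(1)=\beta\operatorname{val}(z)-\operatorname{cost}(z)+o(1).$$

Hence $P(Y_m>y(q)+\varepsilon)\le J^{-1-\beta\varepsilon+o(1)}$, uniformly in $m$. Sum over $m$. ■

### A lower bound for one cone

**Lemma 4**

Let $\mathcal C$ be a sequence of closed convex cones such that

$$L^{-1}\log\mathbb E\,e^{t\|\Pi_{\mathcal C}g\|^2/2}\to(1-t)^{-1/2}-1\quad\text{for all }t<1. \tag{6}$$

Fix $q<1$, $z\ge1$ and $\varepsilon>0$. For large $J$,

$$P\Big(\sup_{x\in\mathcal C,\ \|x\|=1}\Phi_q(x)\ge\operatorname{val}(z)-\varepsilon\Big)\ge J^{-\operatorname{cost}(z)-\varepsilon}.$$

For $z=1$, where $\operatorname{val}(1)=1$, the probability tends to one.

*Proof*

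*Step 1: a tilted law.* Fix a large integer $T$. Under $P$, let $g_0,\dots,g_T$ be independent standard normal vectors, and put

$$g=qg_0+\frac{s}{\sqrt T}\sum_{k=1}^Tg_k,\qquad p=\Pi_{\mathcal C}g,\qquad x=p/\|p\|.$$

If $p=0$, let $x$ be a fixed unit vector of $\mathcal C$. Let $Q$ have density proportional to $e^{t\|p\|^2/2}$ with respect to $P$.

The gradient of $\|\Pi_{\mathcal C}g\|^2/2$ is the 1-Lipschitz map $\Pi_{\mathcal C}g$. Thus (F3) applies with $\kappa=1-t$, both to $Q$ and to its conditional laws given $\mathcal F_k=\sigma(g_0,\dots,g_k)$.

The functions in (6) are convex in $t$, so their derivatives converge. It follows that $\rho^2:=\mathbb E_Q\|p\|^2=(r^2+o(1))L$. By (F3), $\|p\|/\rho\to1$ under $Q$.

Put $\mu_k=\mathbb E_Q[p\mid\mathcal F_k]/\rho$. For any $\mathcal F_k$-measurable unit vector $e$, (F3) gives

$$\langle\mu_k,e\rangle-\langle x,e\rangle\to0\quad\text{under }Q. \tag{7}$$

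We claim also that

$$\|\mu_k\|^2\ge k/T-o_Q(1),\qquad 0\le k<T. \tag{8}$$

The Jacobian $D$ of $\Pi_{\mathcal C}$ is almost everywhere symmetric with eigenvalues in $[0,1]$. Integration by parts and $\langle p,g\rangle=\|p\|^2$ give

$$\mathbb E_Q\|D\|_F^2\le\mathbb E_Q\operatorname{tr}D=\mathbb E_Q\langle p,g-tp\rangle=(1-t)\rho^2.$$

Let $\bar g$ be the sum of the terms of $g$ up to index $k$, and let $\sigma^2=s^2(1-k/T)$. Given $\mathcal F_k$, the density of $g$ is proportional to

$$\exp\{t\|p\|^2/2-\|g-\bar g\|^2/(2\sigma^2)\}.$$

So (F3) applies with $\kappa=(1-t)/\sigma^2$. Applying it to each coordinate of $p$ gives $\mathbb E_Q\|p-\rho\mu_k\|^2\le\sigma^2\rho^2$. Hence $\mathbb E_Q\|\mu_k\|^2\ge1-\sigma^2\ge k/T$.

The derivative of $\rho\mu_k$ with respect to $\bar g$ is $\sigma^{-2}\operatorname{Cov}_Q(p,g\mid\mathcal F_k)$. By (F3) and Cauchy–Schwarz, its operator norm is at most $1/(1-t)$. A further use of (F3) shows that $\rho\|\mu_k\|$ has bounded variance. This proves (8).

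*Step 2: choosing directions in advance.* We choose orthonormal vectors $e_1,\dots,e_T$, with $e_k$ a measurable function of $g_0,\dots,g_{k-1}$. Let $P_k^\perp$ project on the orthogonal complement of $e_1,\dots,e_k$.

Take $e_1\perp\mu_0$. For $k\ge1$, take $e_{k+1}$ in the range of $P_k^\perp$ with

$$\langle\mu_k,e_{k+1}\rangle=\min\{T^{-1/2},\|P_k^\perp\mu_k\|\}.$$

This is possible because the dimension tends to infinity. Put $\alpha_k=\langle x,e_k\rangle$. Then, under $Q$,

$$\alpha_1\to0,\qquad\alpha_k\to T^{-1/2}\quad(2\le k\le T). \tag{9}$$

The first limit follows from (7). If (9) holds up to $k$, then (7) gives $\sum_{j\le k}\langle\mu_k,e_j\rangle^2\to(k-1)/T$. By (8), $\|P_k^\perp\mu_k\|^2\ge1/T-o_Q(1)$. Another use of (7) gives (9) for $k+1$.

*Step 3: coupling with the matrix.* We now realize $g_1,\dots,g_T$, under $P$, from $G$ and from auxiliary independent standard normal variables $\xi_{kj}$, $j\le k$.

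At step $k$, write the component of $Ge_k$ orthogonal to $f_1,\dots,f_{k-1}$ as $\chi_kf_k$, where $f_k$ is a unit vector and $\chi_k>0$. Set

$$g_k=P_k^\perp G^Tf_k+\sum_{j\le k}\xi_{kj}e_j.$$

By induction, given everything revealed in the first $k$ steps, the block of $G$ orthogonal to $f_1,\dots,f_k$ and $e_1,\dots,e_k$ is standard normal. So the $g_k$ are indeed independent standard normal vectors. The $\chi_k$ are independent of them and have chi distributions with $I-k+1$ degrees of freedom.

Since $Ge_j$ lies in the span of $f_1,\dots,f_j$,

$$\langle f_k,Gx\rangle=\chi_k\alpha_k+\langle g_k,x\rangle-\sum_{j\le k}\alpha_j\xi_{kj}.$$

The component of $Gx$ orthogonal to all the $f_k$ has norm $\chi_{T+1}\alpha_{T+1}$. Here $\alpha_{T+1}=\|P_T^\perp x\|$, and $\chi_{T+1}$ is a chi variable with $I-T$ degrees of freedom, independent of the $g_k$.

Extend $Q$ to this space with the same density. The $\chi_k$ keep their laws, so each is $\sqrt I+O_Q(1)$. Since $\sum_{k\le T+1}\alpha_k^2=1$, Cauchy–Schwarz gives

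$$\|Gx\|-\sqrt I\ge\sum_{k\le T}\alpha_k\langle g_k,x\rangle-\sum_{j\le k\le T}\alpha_k\alpha_j\xi_{kj}-O_Q(1). \tag{10}$$

*Step 4: evaluation.* Under $Q$, as under $P$, the vectors $g_0-qg$ and $g_k-sg/\sqrt T$ are centred normal and independent of $g$. Therefore

$$\langle g_0,x\rangle/\sqrt L\to qr,\qquad\langle g_k,x\rangle/\sqrt L\to sr/\sqrt T.$$

Integration by parts gives $\mathbb E_Q[g_k\mid\mathcal F_{k-1}]=ts\rho\mu_{k-1}/\sqrt T$. Since $\xi_{kj}=\langle g_k,e_j\rangle$, (F3) and (7) give

$$\xi_{kj}/\sqrt L=tsr\alpha_j/\sqrt T+o_Q(1).$$

Put $\Xi=T^{-1}\sum_{2\le j\le k\le T}\xi_{kj}$ and $\nu=1-1/T$, and fix $\delta>0$. By (9) and (10), the following three events hold with $Q$-probability tending to one:

$$\Phi_q(x)\ge r\{q^2+\nu s^2(1-t/2)\}-\delta,$$

$$\Xi\ge(\nu\,s\,t\,r/2-\delta)\sqrt L,\qquad \|p\|^2\le(r^2+\delta)L.$$

By (6) and the third event, their intersection has $P$-probability at least

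$$\tfrac12\exp\{-L(tr^2/2-\sqrt z+1+\delta)\}.$$

Under $P$, the variable $\Xi$ is independent of $(g_0,G)$, and hence of $\sup_x\Phi_q(x)$. It is centred normal with variance at most $1/2$. The second event therefore has probability at most $\exp\{-L(\nu\,s\,t\,r/2-\delta)_+^2\}$.

Divide by this bound, and take $T$ large and $\delta$ small. This gives the first assertion. For $z=1$ we have $Q=P$, which gives the second. ■

### From one cone to all modes

**Lemma 5**

Let $\zeta_1,\dots,\zeta_R$ be independent and identically distributed. Let $A$ be an event that depends symmetrically on them and has probability $\pi>0$. There are $c,C>0$, depending only on $R$, such that

$$A'=A\cap\{P(A\mid\zeta_1,\dots,\zeta_j)\le C\pi^{1-j/R}\text{ for }1\le j\le R\}$$

has probability at least $c\pi$.

*Proof*

For $S\subset\{1,\dots,R\}$ put $\phi_S=P(A\mid\zeta_i,\ i\in S)/\pi$. For $|S|=j\ge2$, (F4) gives

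$$\mathbb E\Big[\phi_S^{-1}\prod_{i\in S}\phi_{S\setminus i}^{1/(j-1)}\ \Big|\ A\Big]\le\mathbb E\prod_{i\in S}\phi_{S\setminus i}^{1/(j-1)}\le1.$$

By Markov's inequality, with conditional probability at least $1/2$ all these ratios are at most $2^{R+1}$. In that case every such $S$ contains an $i$ with

$$\phi_{S\setminus i}^{1/(j-1)}\le2^{(R+1)/j}\phi_S^{1/j}.$$

Start from the full set, for which $\phi=1/\pi$ on $A$, and remove such elements one at a time. This gives an ordering whose first $j$ elements satisfy $\phi\le C\pi^{-j/R}$, for every $j$. By symmetry, the natural ordering has this property with conditional probability at least $1/(2R!)$. ■

**Lemma 6**

Fix $q<1$ and $\varepsilon>0$, and let $\Delta$ be a deterministic interval of $\lfloor J/L\rfloor$ points. There is a moderate set $S$ of unit vectors supported in $\Delta$ with two properties.

(i) Each $x\in S$ has a modification $\tilde x\in\mathcal U$ supported in $\Delta$, and the differences $\tilde x-x$ form a negligible set.

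(ii) With probability tending to one, $\sup_S\Phi_q\ge y(q)-\varepsilon$.

*Proof*

*Construction.* Fix a large integer $R$, and put $n=\lfloor J^{1/R}/L^3\rfloor$. A box of level 0 is a single point. A box of level $i$ consists of $3n$ intervals, called cells, separated by $3n-1$ boxes of level $i-1$. Each cell is $\lceil L\rceil$ times as long as these sub-boxes. A box of level $R$ has length at most $(6n\lceil L\rceil)^R$, so it fits inside $\Delta$.

In each box of positive level, mark $n$ sub-boxes that have at least $n$ cells on both sides. A *branch* starts in the outer box and makes $R$ successive choices of a marked sub-box. There are $n^R=J^{1-o(1)}$ branches.

The $j$th *layer* of a branch consists of the $n$ nearest cells on either side of its $j$th choice. The cone of the branch consists of the vectors that

- are non-negative and vanish off these layers;
- are constant on each cell;
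- within each side of each layer, are non-decreasing towards the chosen sub-box.

This cone is isometric to $\mathcal M_n^{2R}$, so it satisfies (6) by (F1). Let $S$ be the set of unit vectors in all these cones. It is moderate.

*Property (i).* Treat each layer of $x$ separately. Fill the chosen sub-box with the sum of the two adjacent cell values. Fill every other sub-box between cells of the layer with the value of the adjacent cell on the inner side.

Each filled layer is unimodal. It is constant and maximal on the sub-box that contains all later layers. The sum $\tilde x$ of the filled layers is therefore unimodal. On each branch the map $x\mapsto\tilde x-x$ is linear, with norm $O(L^{-1/2})$. This proves (i).

*Property (ii).* For a branch, let $A$ be the event that $\Phi_q$ reaches $y(q)-\varepsilon/2$ on the unit vectors of its cone. Apply Lemma 4 with $z$ slightly below $z_q$. It gives $\pi=P(A)\ge J^{-1+\delta}$ for some $\delta>0$. Thus $M:=n^R\pi\ge1$ for large $J$.

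Let $\zeta_j$ record the action of $(g_0,G)$ on the normalized indicators of the $2n$ cells of layer $j$. The $\zeta_j$ are independent and identically distributed, and $A$ is symmetric in them. Let $Z$ count the branches on which the event $A'$ of Lemma 5 occurs. Then $\mathbb EZ\ge cM$.

Fix a branch. At most $n^{R-j+1}$ other branches first differ from it at choice $j$. For such a second branch, the layers after the $j$th are disjoint from its own first $j$ layers and from all layers of the first branch. Given $A'$ on the first branch, $A'$ on the second therefore has probability at most $C\pi^{1-j/R}$. Hence

$$\mathbb EZ^2\le\mathbb EZ\Big(1+Cn\sum_{j=1}^RM^{1-j/R}\Big)\le C'nM\,\mathbb EZ.$$

It follows that $P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c'J^{-1/R}$.

The variable $\sqrt L\sup_S\Phi_q$ is a 1-Lipschitz function of $(g_0,G)$. Gaussian concentration and the last bound force

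$$\mathbb E\sup_S\Phi_q\ge y(q)-\varepsilon/2-\sqrt{2/R}-o(1).$$

Take $R>8/\varepsilon^2$ and apply concentration once more. ■

### Proof of Theorem 1

*Part (a), upper bound.* Let $\mathcal B$ be the set of vectors in $\mathcal U$ with entries at most $\eta=L^{1/16}/\sqrt J$. Each is a mixture of indicators of intervals, with total weight at most $\eta$. Hence $\omega(\mathcal B)\le C\eta\sqrt J=o(\sqrt L)$.

Let $\Gamma$ be the orthogonal projection that averages over each of the $N$ intervals used to define $\mathcal C_m$. The oscillations of $u\in\mathcal B$ on these intervals are each at most $\eta$, and sum to at most $2\eta$. So

$$\|u-\Gamma u\|^2\le(2J/N)\,2\eta^2=o(1).$$

Thus $(\mathrm{Id}-\Gamma)\mathcal B$ is negligible.

Take a unit vector $v\in\mathcal U_m$, and put $q=\langle v,b\rangle$. Unimodality forces $v_j\le\eta$ outside $\Delta_m$. For large $J$ we also have $b\in\mathcal B$. Let $x'\in\mathcal C_m$ equal $v$ on $\Delta_m$ and $\Gamma(v-qb)$ elsewhere. Then

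$$v-qb-x'=-qb\,1_{\Delta_m}+(\mathrm{Id}-\Gamma)(v_{\rm out}-qb_{\rm out}).$$

The vector $qb\,1_{\Delta_m}$ lies in $\mathcal B$ and has norm $o(1)$. Each of $v_{\rm out}$ and $qb_{\rm out}$ is a sum of two members of $\mathcal B$. So the right side ranges over a negligible set.

In particular $\|x'\|=s+o(1)$. Hence $v=qb+sx+d$, with $x\in\mathcal C_m$ a unit vector and $d$ in a negligible set. Lemmas 1 and 3 give, uniformly,

$$H(v)\le\Psi(q)-\frac{s\|x_{\rm out}\|^2}{5}+o_P(1),\qquad\Psi(q):=\theta q^2+2s\,y(q). \tag{11}$$

*Part (a), lower bound.* Fix $q<1$, and apply Lemma 6 to an interval $\Delta$ containing a mode of $b$. Let $\tilde b$ equal $\max_jb_j$ on $\Delta$ and $b$ elsewhere. Since $b$ is broad, $\|\tilde b-b\|\to0$ and $\langle x,b\rangle\to0$ uniformly for $x\in S$.

The vector $q\tilde b+s\tilde x$ is unimodal, and its norm tends to one uniformly. After normalization it has the form required by Lemma 1. As $\varepsilon$ is arbitrary, $H(\hat b)\ge\Psi(q)-o_P(1)$.

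*Part (a), optimization.* In terms of $z=z_q$,

$$s^2=\frac{2z(z-3)}{(z-1)^2},\qquad 2s\,y(q)=\frac{4\sqrt2\,z^{5/4}\sqrt{z-3}}{(z-1)^2}.$$

Differentiation gives

$$\frac{d\Psi}{dz}=\frac{2(z+3)}{(z-1)^3}\left(\frac{z^{1/4}(5-z)}{\sqrt{2z-6}}-\theta\right).$$

The fraction in parentheses decreases strictly from $+\infty$ to $\varphi^{-3/4}$ on $(3,\varphi^3]$. So $\Psi$ has a unique maximizer, which is the stated $q_*<1$. Also $\Psi(0)=2\varphi^{5/4}$.

Comparing (11) with the lower bound gives $H(\hat b)\to\Psi(q_*)$ and $\langle\hat b,b\rangle\to q_*$. It also gives $\|x_{\rm out}\|\to0$ at $v=\hat b$. The last limit proves (4), with $\Delta=\Delta_m$ for a mode $m$ of $\hat b$.

*Parts (b) and (c), lower bound.* Let $\Delta$ be the interval supporting $b$ in (b), and $\{m\}$ in (c). Put $w=|\Delta|$. On each side of $\Delta$ place $n=\lfloor J/(wL^3)\rfloor$ adjacent cells of length $\lceil L\rceil w$.

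Consider the non-negative vectors $x$ that are constant on these cells, vanish elsewhere, and are non-decreasing towards $\Delta$. They form a cone satisfying (6). For unit $x$ in this cone, $\langle x,b\rangle\to0$ uniformly.

Obtain $\tilde x$ by filling $\Delta$ with the sum of the two adjacent values. This is a negligible change. The vector $qb+s\tilde x$ is unimodal, with mode $m$ in case (c). Lemma 4 with $z=1$ and Lemma 1 give

$$H(\hat b)\ge\max_q(\theta q^2+2s)-o_P(1). \tag{12}$$

For $\theta\le1$ the maximum is 2, attained only at $q=0$. For $\theta>1$ it is $\theta+1/\theta$, attained only at $q=\sqrt{1-\theta^{-2}}$.

*Part (c), upper bound.* Decompose $v$ as in (a), now with a single $m$. By (F1) and concentration, $\|\Pi_{\mathcal C_m}g\|\le(1+o_P(1))\sqrt L$. Lemmas 1 and 2 give, uniformly,

$$H(v)\le\theta q^2+2s+o_P(1),\qquad q=\langle v,b\rangle. \tag{13}$$

Together with (12), this proves (c).

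*Part (b), upper bound.* Fix $\varepsilon>0$. We first prove (13) for unit $v\in\mathcal U$ with $q\ge\varepsilon$.

Such a $v$ has an entry of at least $\varepsilon/\sqrt w$ in $\Delta$. The entries of at least this size form an interval of at most $w/\varepsilon^2$ points. So all modes of $v$ lie in a deterministic interval $\Delta'\supset\Delta$ of length $J^{o(1)}$.

By (F1) and the union bound for widths, the restrictions of $v-qb$ to $\Delta'$ form a set of width $O(\sqrt{\log(2|\Delta'|)})=o(\sqrt L)$. Outside $\Delta'$, the vector $v-qb$ has norm at most $s$ and lies in a fixed product of two non-negative monotone cones.

Let $\delta_J\to0$ so slowly that the width just found is $o(\delta_J\sqrt L)$.

- For $s\ge\delta_J$, the unit vectors $x=(v-qb)/s$ form a moderate set with $\sup_x\langle g,x\rangle\le(1+o_P(1))\sqrt L$. Lemmas 1 and 2 give (13).
- For $s<\delta_J$, the vectors $v-qb$ form a negligible set, and Lemma 1 gives (13) directly.

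Now let $H_0$ be defined like $H$, with $E$ in place of $X$. Expanding the square gives, uniformly over unit $v\in\mathcal U$,

$$H(v)=H_0(v)+\theta\langle v,b\rangle^2+o_P(1), \tag{14}$$

because the cross term is $O_P(\lambda/\sqrt I)=o_P(1)$. By (a), $\max H_0\to2\varphi^{5/4}$. Hence $H(\hat b)\ge2\varphi^{5/4}-o_P(1)$, while vectors with $q<\varepsilon$ have $H(v)\le2\varphi^{5/4}+\theta\varepsilon^2+o_P(1)$.

The maximum in (12) is below $2\varphi^{5/4}$ for $\theta<\theta_2$, and above it for $\theta>\theta_2$. In the first case, (13) excludes $q\ge\varepsilon$ for every $\varepsilon$. In the second case, $q<\varepsilon$ is excluded for small $\varepsilon$, and (12) and (13) identify the limit. ■

For the remark in Section 3.1, note that the vectors of $\mathcal U$ with entries at most $B/\sqrt J$ form a set of width $O(1)$. By (F2), $H_0=o_P(1)$ uniformly on its unit vectors. The set contains $b$, so (14) forces the correlation to tend to one when $\theta>0$.

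### Proof of Theorem 2

*Part (a).* Fix an integer $N$ and a mode $m$. Moving outwards on either side of $m$, form $N$ blocks of length 1, then $N$ of length 2, then $N$ of length 4, and so on. The vectors constant on the blocks form a space $V_m$ of dimension $O(N\log K)$.

If $c$ has mode $m$, replace it on each block by its minimum. There is no error on blocks of length 1. On a group of blocks of length $2^i$, the squared error is at most $2^i$ times the largest squared entry. This is at most $2/N$ times the squared norm of $c$ on the preceding group. So $c$ lies within $\sqrt{2/N}$ of $V_m$.

In each $V_m$ take an orthogonal grid of spacing $\eta/\sqrt{\dim V_m}$, and normalize its non-zero points in the ball of radius 2. There are at most $(C/\eta)^{\dim V_m}$ such points. For suitable $N$ and $\eta$, depending only on $\varepsilon$, the combined list has at most $K^{C(\varepsilon)}$ members. It contains a $v$ with $\langle v,c\rangle\ge1-\varepsilon/2$.

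For each unit $v$ we have $X_v=\lambda\langle v,c\rangle ad^T+E_v$, with $E_v$ standard normal. By [3], its largest singular value is $\sigma(\lambda|\langle v,c\rangle|)+o_P(\sqrt I)$, where

$$\sigma(u)=\begin{cases}\sqrt I+\sqrt J,&u^4\le IJ,\\ \sqrt{(u^2+I)(u^2+J)}/u,&u^4>IJ.\end{cases}$$

The largest singular value is 1-Lipschitz in the noise and in $u$, and the list has $e^{o(I)}$ members. By Gaussian concentration, the approximation holds uniformly over the list. So does the bound $\|E_v\|_{\rm op}\le\sqrt I+\sqrt J+o_P(\sqrt I)$.

For small $\varepsilon$, the value $\lambda(1-\varepsilon)$ lies above the threshold, where $\sigma$ is strictly increasing. Hence $|\langle\hat c,c\rangle|\ge1-\varepsilon$ with probability tending to one. Finally,

$$\lambda|\langle\hat a,a\rangle\langle\hat d,d\rangle|\ge\sigma(\lambda(1-\varepsilon/2))-\sqrt I-\sqrt J-o_P(\sqrt I),$$

and the right side is of the same order as $\lambda$.

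*Part (b).* The Haar transform preserves the law of the noise. With probability at least $1-1/K$, all transformed noise slices have operator norm at most $\tau$.

For a slice $Y=M+Z$, soft thresholding minimizes $\frac12\|Y-\hat M\|_F^2+\tau\|\hat M\|_*$, where $\|\cdot\|_*$ is the nuclear norm. The usual comparison with $M$, as in [24], gives

$$\tfrac12\|\hat M-M\|_F^2\le\langle Z,\hat M-M\rangle+\tau\|M\|_*-\tau\|\hat M\|_*\le2\tau\|M\|_*.$$

Summing over slices bounds the squared error by $4\tau\sum_f\lambda_f\|c_f\|_{\rm H}$. Here $\|\cdot\|_{\rm H}$ is the sum of the absolute Haar coefficients.

Consider the indicator of an interval of length $w$. At each dyadic length $\ell$ it has at most two non-zero coefficients, each of size at most $\min(\ell,w)/\sqrt\ell$. Including the constant term, its norm $\|\cdot\|_{\rm H}$ is at most $15\sqrt w$.

Let $c^*_1\ge\dots\ge c^*_K$ be the ordered entries of $c_f$, and put $c^*_{K+1}=0$. The upper level sets of $c_f$ are intervals, so

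$$\|c_f\|_{\rm H}\le15\sum_j(c^*_j-c^*_{j+1})\sqrt j\le15\sum_j\frac{c^*_j}{\sqrt j}\le15\sqrt{1+\log K}.$$

This proves the bound. ■
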